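\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Bounded energy trajectories of the KdV-B equation]{A universal estimate and lack of approximate controllability for bounded energy solutions of the nonlinear Korteweg--de Vries--Burgers equation on a half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study solutions of the nonlinear Korteweg--de Vries--Burgers equation on a half-line that belong to $L^\infty(0,T;L^2)$, with arbitrary boundary data. Away from the boundary, their space-time $L^2$ norm is at most $C_T(1+\|u(0)\|_{L^2}+\|u(T)\|_{L^2})$, independently of the controls. On the negative half-line, two such solutions with the same initial state differ by $O(e^{-\beta|x|})$ in a weighted $L^2$ sense, with a constant depending only on $\beta$, $T$ and the norms of the end states. This holds for $\beta<\frac13$ and fails for $\beta>\frac13$. The states reachable in bounded time by such solutions form a nowhere dense subset of $L^2$, although the linear equation is approximately controllable. The last statement is also proved for the Korteweg--de Vries equation.
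\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with how far a boundary control can act in an unbounded domain. The model is the Korteweg--de Vries--Burgers (KdV-B) equation. On the negative half-line it takes two controls,
\begin{equation}\label{left}
\begin{cases}
u_t+u_{xxx}-u_{xx}=\frac12(u^2)_x, & x<0,\ 0<t<T,\\
u(x,0)=u_0(x), & x<0,\\
u(0,t)=h(t),\quad u_x(0,t)=g(t), & 0<t<T,
\end{cases}
\end{equation}
while on the positive half-line only $u(0,t)$ is prescribed. After the reflection $x\mapsto-x$ in the second problem, both equations take the form
\begin{equation}\label{eq}
u_t+\sigma(u_{xxx}-uu_x)-\nu u_{xx}=0,\qquad x<0,\quad 0<t<T,
\end{equation}
with $\nu=1$. Here $\sigma=1$ corresponds to the negative half-line and $\sigma=-1$ to the positive one. The value $\nu=0$ gives the KdV equation.

The KdV-B equation goes back to Su and Gardner \cite{SG} and describes long waves subject to dispersion and viscosity. Its well-posedness was studied by Bona, Sun and Zhang \cite{BSZ} on the positive half-line, and by Esquivel and Rivas \cite{ER} on the negative one.

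Control theory on these domains is mostly linear. For the linear KdV equation, Rosier \cite{Ro} proved that some initial states cannot be driven to zero by solutions of \emph{bounded energy}, that is, solutions in $L^\infty(0,T;L^2)$. He also proved that exact controllability is restored in $L^2_{loc}$. Counterparts for the linear KdV-B equation are given by Gallego \cite{Ga} and in \cite{ER}, and Gallego points out that the nonlinear case is open for both equations.

Within the bounded energy class, the positive result recorded in \cite[Section 6]{ER} is approximate controllability. It comes from \cite[Proposition 1]{Ro}: if a differential operator of order at least two with constant real coefficients generates a semigroup on $L^2(\R)$, then the states produced at time $T$ by $L^2$ forces supported in a given bounded interval are dense in $L^2(\R)$. One places the interval outside the half-line and restricts the solution.

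We ask whether this property passes to the nonlinear problem \eqref{left}. In the linear equation, a distant target is approached with a very large control, whose effect near the boundary cancels at time $T$. The question is therefore not perturbative, even for small data. We show that the nonlinearity forbids this cancellation: the two end states bound the solution in between, whatever the controls are. As a result, approximate controllability fails near every state and in every time.

The closest earlier results are of two kinds. For the viscous Burgers equation on an interval, D\'iaz \cite{Di} and Fursikov and Imanuvilov \cite{FI} obtained bounds independent of the control, which rule out global approximate controllability; see also \cite{GI}. Those bounds use the second order parabolic structure and exclude large targets. For the nonlinear KdV equation on the positive half-line, the weighted theory of \cite{BSZ} rules out exact controllability, see \cite[Section 4]{RZ}. Its constants depend on the control, so it does not restrict the closure of the reachable set. A local result for the nonlinear KdV equation on half-lines is stated by Capistrano-Filho and Gallego \cite{CG}, and we return to it in Remark \ref{drift}.

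Our proof starts from the conservation of mass. It shows that the local averages of $\int_0^Tu^2\,dt$ are comparable, up to an additive constant, to a primitive of $\sigma(u(T)-u(0))$. If they are large somewhere, they are therefore large on a long interval, and we prove that the equation cannot sustain this. Several classical ideas are used. The linear terms of the mass flux are absorbed as in the test function method \cite{MP}. We use Kato's weighted energy identity \cite{Ka} and the Miura--Gardner transformation \cite{MGK}. The latter gave $H^{-1}$ bounds for KdV on the line in \cite{KPST,BK}; see also \cite{KV}. Finally, we gain integrability by a version of Tartar's div-curl argument \cite{Ta}, in the quantitative spirit of \cite{GJO}.

Section \ref{s2} fixes the notation and states the results. Section \ref{s3} contains the local conservation laws. The universal estimate is proved in Section \ref{s4}, and the decay of the effect of the controls in Section \ref{s5}. Section \ref{s6} treats controllability. The appendix justifies the Miura--Gardner transformation for rough solutions.

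\section{Notation and main results}\label{s2}

Functions are real valued. We write $I_b=(-\infty,b)$ and $\|\cdot\|_b$ for the norm of $L^2(I_b)$, and $\|\cdot\|$ for the norm of $L^2(\R^-)$. The symbol $\iint_J$ denotes the integral over $J\times(0,T)$. Unless stated otherwise, $C$ and the constant in $A\lesssim B$ depend only on an upper bound for $T$.

For $\kappa>0$ let $k_\kappa(x)=e^{-\kappa x}\mathbf 1_{x>0}$. Then $\|k_\kappa\|_{L^1}=\kappa^{-1}$ and $\|k_\kappa\|_{L^2}=(2\kappa)^{-1/2}$, and the restriction of $k_\kappa*f$ to $I_b$ depends only on that of $f$.

We fix an even function $\eta$ with $\int\eta=1$ which is the fourth power of a smooth function, positive on $(-1,1)$ and zero elsewhere. In particular $|\eta'|+|\eta''|\lesssim\sqrt\eta$.

As in \cite{Ro,ER}, the controls are left implicit.

\begin{definition}
A \emph{trajectory} on $[0,T]$ is a function $u\in L^\infty(0,T;L^2(\R^-))$ which solves \eqref{eq} in $\mathcal D'(\R^-\times(0,T))$.
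\end{definition}

A trajectory has $u_t\in L^\infty(0,T;H^{-3}(\R^-))$. Hence it is weakly continuous from $[0,T]$ to $L^2(\R^-)$, and $u(t)$ is defined for every $t$. No boundary condition, smallness or further regularity is assumed. In particular, the mild $L^2$ solutions of \cite{BSZ,ER} are of this type.

We prove three results.

\begin{itemize}
\item The end states bound the trajectory.
\end{itemize}

\begin{theorem}\label{A}
Let $\nu=1$, $\sigma=\pm1$ and $T>0$. There is a constant $C_T$ such that every trajectory satisfies
\begin{equation}\label{universal}
\|u\|_{L^2((-\infty,-1)\times(0,T))}\le C_T\big(1+\|u(0)\|+\|u(T)\|\big).
\end{equation}
\end{theorem}

No such estimate holds for the linear equation, see Remark \ref{linear}.

\begin{itemize}
\item The effect of the controls decays exponentially, uniformly in the controls.
\end{itemize}

\begin{theorem}\label{B}
Let $\nu=1$ and $T,K>0$. Consider pairs of trajectories $u_1,u_2$ with
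\[
u_1(0)=u_2(0),\qquad \|u_i(0)\|+\|u_i(T)\|\le K,\quad i=1,2 .
\]
\begin{enumerate}
\item Let $0<\beta<\frac13$ if $\sigma=1$, and let $\beta>0$ be arbitrary if $\sigma=-1$. Then $u_1(T)-u_2(T)$ has a primitive $V$ such that
\begin{equation}\label{decay}
\|e^{\beta|x|}(u_1-u_2)\|_{L^2((-\infty,-1)\times(0,T))}+\|e^{\beta|x|}V\|\le C(T,K,\beta).
\end{equation}
\item If $\sigma=1$ and $\beta>\frac13$, neither term on the left of \eqref{decay} admits such a bound, however small $K$ is.
\end{enumerate}
\end{theorem}

We do not decide the endpoint $\beta=\frac13$. The same number appears in the linear weighted theory of \cite{Ga}.

\begin{itemize}
\item The KdV-B and KdV equations are nowhere approximately controllable with bounded energy.
\end{itemize}

\begin{theorem}\label{C}
Let $\nu\in\{0,1\}$, $\sigma=\pm1$ and $T>0$. Every trajectory on an interval $[0,T']$, $T'\le T$, with $\|u(0)\|+\|u(T')\|\le K$ satisfies
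\begin{equation}\label{mass}
\sup_{a<b\le0}\Big|\int_a^b\big(u(x,T')-u(x,0)\big)dx\Big|\le
\begin{cases}
C_T(1+K^{4/3}), & \nu=1,\\
\exp\big(C_T(1+K^2)\big), & \nu=0.
\end{cases}
\end{equation}
Consequently, for every $f\in L^2(\R^-)$, the following sets are nowhere dense in $L^2(\R^-)$: the states reached from $f$ by a trajectory in time at most $T$, and the states from which $f$ is reached by a trajectory in time at most $T$.
\end{theorem}

Taking $f=0$, we find an open dense set of initial states that cannot be driven to zero in time $T$ with bounded energy, even approximately. This gives a strong nonlinear form of \cite[Theorem 1.2]{Ro} on both half-lines.

\section{Analysis of the local conservation laws}\label{s3}

In this section $\nu\in\{0,1\}$. Given a trajectory with $\|u(0)\|+\|u(T)\|\le K$, we put $q=u/6$, so that
\begin{equation}\label{q}
q_t+\sigma(q_{xxx}-6qq_x)-\nu q_{xx}=0 .
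\end{equation}

\subsection{The mass flux}
Define
\[
E(x)=\int_0^Tq^2\,dt,\qquad m(x)=\int_0^Tq\,dt,\qquad F=3E-m''+\sigma\nu m' .
\]
Then $E\in L^1(\R^-)$ and $m^2\le TE$. Integrating \eqref{q} in time gives
\begin{equation}\label{Fprime}
F'=\sigma\big(q(T)-q(0)\big),\qquad \|F'\|\le K .
\end{equation}
Thus the distribution $F$ is a continuous function. On $I_{-1}$ we set $\bar E=\eta*E$ and $\bar F=\eta*F$.

\begin{lemma}\label{flux}
We have $\|\bar F'\|_{-1}\le K$, $\bar F(x)\to0$ as $x\to-\infty$, and
\begin{equation}\label{EF}
2\bar E-C\le\bar F\le4\bar E+C\quad\text{on }I_{-1}.
\end{equation}
Moreover,
\begin{equation}\label{window}
\int_{y-1}^yE\,dx\lesssim\bar E(y-\tfrac12),\qquad y\le-1 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{Fprime}. We have $\bar F-3\bar E=(\sigma\nu\eta'-\eta'')*m$, and the limit follows because $E\in L^1$ and $m\in L^2$. By the Cauchy--Schwarz inequality,
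\[
|\bar F-3\bar E|\le C\sqrt\eta*|m|\le C(T\bar E)^{1/2}\le\bar E+C .
\]
Finally, \eqref{window} holds because $\eta$ is bounded below on $[-\frac12,\frac12]$.
\end{proof}

\subsection{The Miura--Gardner transformation}
The flux of $q^2$ contains $q_x^2$, which $E$ does not control. We therefore pass to an unknown with one more derivative.

Let $a\in H^1(I_b)$ with $\|a\|_b\le\sqrt\kappa$. Then
\[
\Big|\int_y^xa\Big|\le\sqrt{\kappa(x-y)}\le\kappa(x-y)+\tfrac14,\qquad y<x<b .
\]
By variation of constants, for $f\in L^1(I_b)+L^2(I_b)$ the equation $z'+(2\kappa+a)z=f$ has exactly one solution in $L^2(I_b)$, and
\begin{equation}\label{ode}
|(\partial_x+2\kappa+a)^{-1}f|\le2k_\kappa*|f| .
\end{equation}

We call a pair $(\kappa,b)$, with $\kappa\ge1$ and $b\le-1$, \emph{admissible} if
\[
A(\kappa,b):=\sup_{0\le t\le T}\|k_{2\kappa}*q(t)\|_b^2\le2^{-10}\kappa .
\]
Since $q\in L^\infty(0,T;L^2)$, all pairs with $\kappa$ large enough are admissible, but at this stage the threshold depends on the trajectory. The next lemma is proved in Appendix \ref{app}.

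\begin{lemma}\label{miura}
Let $(\kappa,b)$ be admissible. For every $t\in[0,T]$ there is a unique $v(t)\in H^1(I_b)$ such that
\begin{equation}\label{riccati}
v_x+2\kappa v+v^2=q,\qquad\|v(t)\|_b\le\sqrt\kappa/16 .
\end{equation}
For $y\le b$ and every $t$ we have, with an absolute constant $C$,
\begin{gather}
\|k_{2\kappa}*q\|_y\le2\|v\|_y,\qquad\kappa\|v\|_y\le2\|q\|_y,\label{compare}\\
\int_{y-1}^y(v_x^2+\kappa^2v^2+v^4)\,dx\le C\int_{-\infty}^ye^{x-y}q^2\,dx .\label{local}
\end{gather}
The function $v$ is bounded and weakly continuous from $[0,T]$ to $H^1(I_b)$, and
\begin{equation}\label{v}
\begin{gathered}
v_t+\sigma v_{xxx}-\nu v_{xx}=\sigma(2v^3+6\kappa v^2)_x+2\nu z,\\
z=(\partial_x+2\kappa+2v)^{-1}(v_x^2).
\end{gathered}
\end{equation}
\end{lemma}

We shall use Kato's identity in the following form. Let $w$ be bounded and weakly continuous from $[0,T]$ to $H^1(I_b)$, with $w_t+\sigma w_{xxx}-\nu w_{xx}=f\in L^\infty(0,T;L^2(I_b))$. Let $\phi(x,t)$ vanish near $x=b$, and let $\phi_t$ and $\partial_x^j\phi$, $0\le j\le3$, be bounded. Then $\int\phi w^2dx$ is absolutely continuous in $t$, and
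\begin{equation}\label{kato}
\frac d{dt}\int\phi w^2+\int(2\nu\phi+3\sigma\phi_x)w_x^2=\int(\phi_t+\sigma\phi_{xxx}+\nu\phi_{xx})w^2+2\int\phi wf .
\end{equation}
This follows by mollifying in $x$, integrating by parts and passing to the limit. For the solution of \eqref{v} it reads
\begin{multline}\label{energy}
\frac d{dt}\int\phi v^2+\int(2\nu\phi+3\sigma\phi_x)v_x^2\\
=\int(\phi_t+\sigma\phi_{xxx}+\nu\phi_{xx})v^2-\sigma\int\phi_x(3v^4+8\kappa v^3)+4\nu\int\phi vz .
\end{multline}

If $\phi(x)\ge0$ is bounded and nonincreasing, then $\phi|z|\le2k_\kappa*(\phi v_x^2)$ by \eqref{ode}. Therefore
\begin{equation}\label{nonlocal}
4\int\phi|vz|\le8\|v\|_b(2\kappa)^{-1/2}\int\phi v_x^2\le\int\phi v_x^2 ,
\end{equation}
and the viscosity absorbs the last term of \eqref{energy}.

We now show that the threshold for admissibility depends only on $K$ and on the local size of $E$.

\begin{proposition}\label{apriori}
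There are absolute constants $C_0,C_1\ge1$ with the following property. Let $b\le-1$ and $M\ge\max\{1,K^{2/3}\}$, and assume that
\begin{equation}\label{M}
\int_{y-1}^yE\,dx\le M\quad\text{for all }y\le b .
\end{equation}
Then $(\kappa,b-1)$ is admissible for every $\kappa\ge C_0M$, and the corresponding $v$ satisfies
\begin{gather}
\iint_{(y-1,y)}(v_x^2+\kappa^2v^2+v^4)\le C_1M,\qquad y\le b-1,\label{localM}\\
\sup_t\|v\|_{b-2}^2+\nu\int_0^T\|v_x\|_{b-2}^2\,dt\le C_1M .\label{globalM}
\end{gather}
\end{proposition}

\begin{proof}
Let first $(\kappa,b')$ be any admissible pair with $\kappa\ge M$ and $b'\le b$. By \eqref{local} and \eqref{M}, the bound \eqref{localM} holds for all $y\le b'$.

Let $\kappa^{-1}\le d\le1$. In \eqref{energy} take $\phi(x)$ nonincreasing, equal to $1$ on $I_{b'-d}$ and to $0$ near $b'$, with $|\phi^{(j)}|\le Cd^{-j}$. The terms containing derivatives of $\phi$ contribute at most
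\[
Cd^{-1}\iint_{(b'-1,b')}(v_x^2+\kappa^2v^2+v^4)\le CM/d .
\]
The initial term is at most $4K^2\kappa^{-2}\le4M$, by \eqref{compare}. These constants are absolute. Using \eqref{nonlocal} and enlarging $C_1$, we get
\begin{equation}\label{step}
\sup_t\|v\|_{b'-d}^2+\nu\int_0^T\|v_x\|^2_{b'-d}\,dt\le C_1M/d .
\end{equation}

Now let $C_0=2^{15}C_1$ and $\kappa\ge C_0M$, and put $\kappa_n=2^n\kappa$, $b_n=b-2^{-n}$. The pair $(\kappa_n,b_n)$ is admissible for large $n$. Suppose that it is admissible for some $n\ge1$. The identity $k_\mu=k_{2\mu}+\mu k_\mu*k_{2\mu}$ gives $A(\kappa_{n-1},y)\le4A(\kappa_n,y)$. By \eqref{compare}, and by \eqref{step} with $d=2^{-n}$,
\[
A(\kappa_{n-1},b_{n-1})\le4A(\kappa_n,b_{n-1})\le16C_12^nM\le2^{-10}\kappa_{n-1}.
\]
By descending induction, $(\kappa,b-1)$ is admissible. Then \eqref{step} with $d=1$ gives \eqref{globalM}.
\end{proof}

\section{The universal estimate for the nonlinear KdV-B equation}\label{s4}

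In this section $\nu=1$. We put
\begin{equation}\label{defM}
M=4+K^{4/3}+\sup_{y\le-1}\int_{y-1}^yE\,dx,\qquad\kappa=C_0M^2 .
\end{equation}
The number $M$ is finite because $E\in L^1$, and $K^2\le M^{3/2}$. Proposition \ref{apriori} with $b=-1$ provides $v$ on $I_{-2}$. Let $p=2\kappa v$ and
\[
\Phi(r)=M^{3/2}+\sup_t\|p\|_{-r}^2+\int_0^T\|p_x\|_{-r}^2\,dt,\qquad r\ge3 .
\]
By \eqref{globalM},
\begin{equation}\label{crude}
\Phi(r)\le\Phi(3)\lesssim\kappa^2M\lesssim M^5 .
\end{equation}
Multiplying \eqref{energy} by $4\kappa^2$ gives
\begin{multline}\label{penergy}
\frac d{dt}\int\phi p^2+\int(2\phi+3\sigma\phi_x)p_x^2\\
=\int(\phi_t+\sigma\phi_{xxx}+\phi_{xx})p^2-\sigma\int\phi_x(3p^2v^2+4p^3)+16\kappa^2\int\phi vz .
\end{multline}
We shall see that $\Phi$ falls to $O(M^{3/2})$ within a distance $O(\sqrt M)$ of the boundary.

\begin{lemma}\label{recursion}
For $r\ge3$ and $2\le\rho\le\sqrt M$,
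\[
\Phi(r+3\rho)\lesssim M^{3/2}+\rho^{-1}\big(\Phi(r)+M^{3/4}\Phi(r)^{5/6}\big).
\]
\end{lemma}

\begin{proof}
Write $\Phi(r)=\lambda^3$. Then $\sqrt M\le\lambda$ and $\lambda^3\lesssim\kappa^2M$, so $\lambda\lesssim\kappa$. Let
\[
J=[-r-5\rho,-r],\quad J_1=[-r-5\rho+1,-r-1],\quad J_2=[-r-3\rho,-r-2\rho].
\]

\emph{Step 1. Preliminary bounds.} By \eqref{localM},
\begin{equation}\label{p2}
\iint_Jp^2\lesssim M\rho\le M^{3/2}\le\lambda^3 .
\end{equation}
The inequality $\|p\|_{L^\infty(J)}^2\lesssim\|p\|_{L^2(J)}\|p\|_{H^1(J)}$ then gives
\begin{equation}\label{p4}
\iint_Jp^4\lesssim\lambda^3M^{3/4}\lambda^{3/2}\lesssim\min\{\lambda^6,\kappa^2\lambda^3\},
\end{equation}
where we used $M^{3/4}\lambda^{3/2}\lesssim\kappa M^{5/4}\le\kappa^2$. Put $s=q-p=v_x+v^2$. It follows that
\begin{equation}\label{small}
\iint_Jp^2v^2\lesssim\lambda^3,\qquad\iint_Js^2\lesssim\kappa^{-2}\lambda^3\lesssim\lambda .
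\end{equation}

\emph{Step 2. The multiplier.} Let $\eta_\lambda(x)=\lambda\eta(\lambda x)$ and
\[
Q=\eta_\lambda*q=\eta_\lambda*p+\eta_\lambda'*v+\eta_\lambda*v^2 .
\]
We have $\|p\|_{-r}\le\lambda^{3/2}$, $\|v\|_{-r}\lesssim\lambda^{1/2}$ and $Q_x=\eta_\lambda*p_x+\eta'_\lambda*s$. Hence
\begin{equation}\label{Q}
|Q|\lesssim\lambda^2\quad\text{on }J_1\times[0,T],\qquad\iint_{J_1}Q_x^2\lesssim\lambda^3 .
\end{equation}
Define
\[
W(x,t)=\int_{-r-1}^xQ(y,0)\,dy+\int_0^t\big(3\sigma\,\eta_\lambda*q^2-\sigma Q_{xx}+Q_x\big)(x,\tau)\,d\tau .
\]
By \eqref{q}, $W_x=Q$.

Let $\chi$ be the square of a cutoff function at scale $\rho$, equal to $1$ on $J_2$ and supported in $[-r-4\rho,-r-\rho]$. Then $|\chi^{(j)}|\lesssim1$ for $j\le3$, and $|\chi'|\lesssim\rho^{-1}\sqrt\chi$. In $\eta*W$ we move the derivatives of $Q$ onto $\eta$ and use \eqref{defM}. On the support of $\chi$ this gives
\[
|\eta*W|\lesssim K\sqrt\rho+M+\sqrt{TM}\lesssim M\le\lambda^2 .
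\]
Also $|W-\eta*W|\le\sup_{J_1}|Q|$ there. Thus $|W|\lesssim\lambda^2$ on the support of $\chi$.

\emph{Step 3. Improvement of \eqref{p4}.} The weight $\phi=\chi W$ satisfies $|\phi|+|\phi_x|\lesssim\lambda^2$ and
\[
\phi_x=\chi Q+\chi'W,\qquad\phi_t+\sigma\phi_{xxx}+\phi_{xx}=3\sigma\chi\,(\eta_\lambda*q^2)+O(\lambda^2+|Q_x|),
\]
since the terms $Q_{xx}$ cancel. We insert it in \eqref{penergy} and integrate over $(0,T)$.

The terms at $t=0,T$, and those containing $p_x^2$, $\lambda^2p^2$ or $p^2v^2$, are $O(\lambda^5)$ by the definition of $\lambda$, \eqref{p2} and \eqref{small}. So is the term containing $z$, by \eqref{nonlocal} with the weight $\mathbf 1_{I_{-r}}$. Moreover $\iint_{J_1}p^2|Q_x|\lesssim\lambda^{9/2}$, by \eqref{p4} and \eqref{Q}. What remains is
\begin{equation}\label{divcurl}
\Big|\iint_J\chi\big(4p^3Q-3p^2(\eta_\lambda*q^2)\big)\Big|\lesssim\lambda^5+\lambda^2\iint_J|\chi'||p|^3 .
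\end{equation}

For real numbers $p$ and $\delta$,
\[
4p^3(p+\delta)-3p^2(p+\delta)^2=p^4-2p^3\delta-3p^2\delta^2\ge\tfrac12p^4-5p^2\delta^2 .
\]
Take $p=p(x,t)$ and $\delta=q(y,t)-p(x,t)$, and average against $\eta_\lambda(x-y)\,dy$. We obtain
\[
4p^3Q-3p^2(\eta_\lambda*q^2)\ge\tfrac12p^4-5p^2D,\qquad D=\int\eta_\lambda(x-y)\,\delta^2\,dy .
\]
Since $\delta=p(y,t)-p(x,t)+s(y,t)$, on $J_1$ we have
\[
D\lesssim\lambda^{-1}\|p_x\|_{L^2(J)}^2+\lambda\|s\|^2_{L^2(J)} .
\]
Thus $\int_0^T\sup_{J_1}D\,dt\lesssim\lambda^2$, and $\iint_J\chi p^2D\lesssim\lambda^5$.

For the last term of \eqref{divcurl} we use $\lambda^2|\chi'||p|^3\le\varepsilon\chi p^4+C_\varepsilon\lambda^4\rho^{-2}p^2$ with $\varepsilon$ small. Together with \eqref{p2}, this gives
\[
\iint_{J_2}p^4\lesssim\lambda^5+\lambda^4M\rho^{-1}\lesssim\lambda^5\sqrt M\rho^{-1}.
\]
By \eqref{p2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{p3}
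\iint_{J_2}|p|^3\lesssim M^{3/4}\lambda^{5/2}.
\end{equation}

\emph{Step 4. Conclusion.} Now take in \eqref{penergy} a nonincreasing $\phi(x)$ that passes from $1$ to $0$ on $J_2$, with its first three derivatives $O(\rho^{-1})$. By \eqref{compare}, $\|p(0)\|_{-2}\le4K$. Using \eqref{nonlocal} we get
\[
\Phi(r+3\rho)\lesssim M^{3/2}+K^2+\rho^{-1}\iint_{J_2}\big(p_x^2+p^2+p^2v^2+|p|^3\big).
\]
The lemma follows from \eqref{p2}, \eqref{small} and \eqref{p3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Take $K=\|u(0)\|+\|u(T)\|$. By Lemma \ref{recursion} and Young's inequality, there is $\rho_0=\rho_0(T)\ge2$ such that
\[
\Phi(r+3\rho)\le2^{-7}\Phi(r)+CM^{9/2}\rho^{-6}\qquad\text{if }r\ge3,\quad\rho_0\le\rho\le\sqrt M .
\]
Put $\rho_n=2^n\rho_0$, $r_0=3$ and $r_{n+1}=r_n+3\rho_n$. Let $N\ge0$ be the first index with $\rho_N>\sqrt M$. The numbers $\alpha_n=\rho_n^6\Phi(r_n)$ satisfy
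\[
\alpha_{n+1}\le\tfrac12\alpha_n+CM^{9/2},\qquad n<N,
\]
and $\alpha_0\lesssim M^5$ by \eqref{crude}. Since $2^{-N}\lesssim M^{-1/2}$, we get $\alpha_N\lesssim M^{9/2}$. Therefore
\[
\Phi(r_N)\lesssim M^{3/2},\qquad r_N\lesssim\sqrt M .
\]

For $y\le-2$, \eqref{riccati} gives $\|v^2\|_y^2\le2\|v\|_y^3\|v_x\|_y\le\kappa\|v\|_y\|v_x\|_y$, and hence $\|q\|_y^2\lesssim\|p\|_y^2+\|p_x\|_y^2$. We use this for $x<-r_N$, and \eqref{defM} on $(-r_N,-1)$, to obtain
\begin{equation}\label{total}
\int_{-\infty}^{-1}E\,dx\lesssim\Phi(r_N)+Mr_N\lesssim M^{3/2}.
\end{equation}

It remains to bound $M$. Let $x\le-\frac32$ and $\ell\ge1$. Compare $\bar F(x)$ with the average of $\bar F$ over $(x-2\ell,x-\ell)$. Lemma \ref{flux} and \eqref{total} give
\[
\bar F(x)\le K\sqrt{2\ell}+C\ell^{-1}M^{3/2}+C .
\]
By \eqref{EF}, \eqref{window} and \eqref{defM},
\[
M\lesssim1+K^{4/3}+K\sqrt\ell+\ell^{-1}M^{3/2}.
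\]
Choose $\ell=\Lambda\sqrt M$, with $\Lambda=\Lambda(T)$ so large that the last term is absorbed. Then $M\lesssim1+K^{4/3}+KM^{1/4}$, and so
\begin{equation}\label{Mbound}
M\lesssim1+K^{4/3}.
\end{equation}
Inserting this in \eqref{total} proves \eqref{universal}.
\end{proof}

\section{Decay of the effect of the controls}\label{s5}

\subsection{Proof of the first part of Theorem \ref{B}}
In this section the constants may depend on $T$, $K$ and $\beta$. By \eqref{Mbound}, Proposition \ref{apriori} applies to both $q_i=u_i/6$, with $b=-1$ and a common $M=M(T,K)$. Fix $\kappa=C_0M$, and let $v_i,z_i$ be given by Lemma \ref{miura} on $I_{-2}$. Put
\[
G(t)=1+\|\partial_xv_1(t)\|_{-3}^2+\|\partial_xv_2(t)\|_{-3}^2 .
\]
By \eqref{globalM}, the Sobolev inequality and \eqref{ode},
\begin{equation}\label{G}
\int_0^TG\,dt\le C,\qquad\|v_i\|_{-2}\le C,\qquad\sup_{I_{-3}}\big(v_i^4+|z_i|\big)\le CG .
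\end{equation}

The difference $w=v_1-v_2$ vanishes at $t=0$, by the uniqueness in Lemma \ref{miura}. It solves
\[
w_t+\sigma w_{xxx}-w_{xx}=\sigma(aw)_x+2(z_1-z_2),
\]
where $a=2(v_1^2+v_1v_2+v_2^2)+6\kappa(v_1+v_2)$ satisfies $|a|\le CG^{1/2}$ on $I_{-3}$.

Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $I_{-4}$ and $\zeta=0$ for $x\ge-3$. For $0<\varepsilon<1$ put
\[
\phi(x)=\frac{\zeta(x)}{e^{2\beta x}+\varepsilon},\qquad Y(t)=\int\phi w^2,\qquad Z(t)=\int\phi w_x^2 .
\]
On $[-4,-3]$, $\phi$ and its derivatives are bounded uniformly in $\varepsilon$. On $I_{-4}$ we have $0\le-\phi'\le2\beta\phi$ and $|\phi''|+|\phi'''|\le C\phi$. Hence
\[
2\phi+3\sigma\phi'\ge c\phi\quad\text{on }I_{-4},\qquad
c=\begin{cases}2-6\beta,&\sigma=1,\\2,&\sigma=-1.\end{cases}
\]
The assumption on $\beta$ says that $c>0$.

For the nonlocal term, note that
\[
(\partial_x+2\kappa+2v_1)(z_1-z_2)=w_x\,\partial_x(v_1+v_2)-2wz_2 .
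\]
As $\sqrt\phi$ is nonincreasing, \eqref{ode}, \eqref{G} and Young's convolution inequality give
\[
\|\sqrt\phi\,(z_1-z_2)\|_{-3}\le C\big(G^{1/2}Z^{1/2}+GY^{1/2}\big).
\]
For the other term, an integration by parts gives
\[
\Big|\int\phi w(aw)_x\Big|\le CG^{1/2}\big(1+Y+Y^{1/2}Z^{1/2}\big).
\]
Therefore \eqref{kato} yields
\[
Y'+cZ\le CG(1+Y)+C(GYZ)^{1/2}\le CG(1+Y)+\tfrac c2Z .
\]
We apply Gronwall's lemma and let $\varepsilon\to0$, to obtain
\begin{equation}\label{w}
\sup_t\|e^{-\beta x}w\|_{-4}^2+\int_0^T\|e^{-\beta x}w_x\|_{-4}^2\,dt\le C .
\end{equation}

Now $q_1-q_2=w_x+f$ with $f=(2\kappa+v_1+v_2)w$. So \eqref{G} and \eqref{w} bound the first term of \eqref{decay} on $I_{-4}$, and Theorem \ref{A} bounds it on $(-4,-1)$.

At $t=T$, the function $e^{-\beta x}f$ is bounded in $L^1(I_{-4})+L^2(I_{-4})$. Put $V=6\big(w+\int_{-\infty}^xf\big)$ on $I_{-4}$. Since
\[
e^{-\beta x}\int_{-\infty}^xf=k_\beta*(e^{-\beta x}f),
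\]
we have $\|e^{-\beta x}V\|_{-4}\le C$. We extend $V$ to $\R^-$ as a primitive of $u_1(T)-u_2(T)$. The bound persists because $\|V'\|\le2K$. \qed

\subsection{Proof of the second part of Theorem \ref{B}}
Let $\sigma=1$ and $\beta>\frac13$. Choose $0<\alpha<\frac13$ with $\frac{\alpha+\beta}2>\frac13$.

Let $S(t)$ be the linear KdV-B semigroup on $\R$, with symbol $e^{t(i\xi^3-\xi^2)}$. Conjugation by the weight $e^{-\gamma x}$ replaces $\xi$ by $\xi-i\gamma$, and
\begin{equation}\label{symbol}
\operatorname{Re}\big(i(\xi-i\gamma)^3-(\xi-i\gamma)^2\big)=(3\gamma-1)\xi^2+\gamma^2-\gamma^3 .
\end{equation}
For $\gamma\in\{0,\alpha\}$ and $0<t\le T$, Plancherel's theorem therefore gives
\begin{gather*}
\|e^{-\gamma x}S(t)f\|_{L^2(\R)}\le C\|e^{-\gamma x}f\|_{L^2(\R)},\\
\|e^{-\gamma x}\partial_xS(t)f\|_{L^2(\R)}\le Ct^{-3/4}\|e^{-\gamma x}f\|_{L^1(\R)} .
\end{gather*}

Take $f=\mathbf 1_{(0,1)}$. For small $\varepsilon>0$, these bounds allow us to solve
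\[
u^\varepsilon(t)=\varepsilon S(t)f+\frac12\int_0^t\partial_xS(t-\tau)\big(u^\varepsilon(\tau)^2\big)\,d\tau
\]
by contraction in $X=C\big([0,T];L^2(\R,(1+e^{-2\alpha x})dx)\big)$, with
\[
\|u^\varepsilon-\varepsilon S(\cdot)f\|_X\le C\varepsilon^2 .
\]
The restriction of $u^\varepsilon$ to $\R^-$ is a trajectory with zero initial state, and $\|u^\varepsilon(T)\|\le K$ for small $\varepsilon$. We take $u_1=u^\varepsilon$ and $u_2=0$.

Suppose that the first term of \eqref{decay} is bounded uniformly in $\varepsilon$. On $\Omega_n=(-n-2,-n)$, $n\ge1$, we then have
\[
\varepsilon\|S(\cdot)f\|_{L^2(\Omega_n\times(0,T))}\le C\big(e^{-\beta n}+\varepsilon^2e^{-\alpha n}\big).
\]
For large $n$ we may choose $\varepsilon=e^{-(\beta-\alpha)n/2}$, which gives
\[
\|S(\cdot)f\|_{L^2(\Omega_n\times(0,T))}\le Ce^{-(\alpha+\beta)n/2}.
\]
If instead the second term of \eqref{decay} is bounded, the same argument gives this decay for $\|S(T)f\|_{H^{-1}(\Omega_n)}$.

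In either case we sum over $n$ with a partition of unity. We find $t>0$ such that $e^{-\gamma x}S(t)f\in H^{-1}(\R)$ for all $0\le\gamma<\frac{\alpha+\beta}2$. The Fourier transform of this function is then the analytic continuation of $e^{t(i\xi^3-\xi^2)}\widehat f(\xi)$ to $\xi-i\gamma$. However,
\[
\Big|\int_0^1e^{-ix(\xi-i\gamma)}dx\Big|\ge\frac{1-e^{-\gamma}}{|\xi-i\gamma|}.
\]
By \eqref{symbol}, the continuation grows faster than any power of $\xi$ when $\gamma>\frac13$. This is a contradiction. \qed

\section{Controllability}\label{s6}

We now prove Theorem \ref{C}. The constants of Sections \ref{s3} and \ref{s4} depend only on an upper bound for the time, and so do those below. We may therefore take $T'=T$ in the proof of \eqref{mass}.

By \eqref{Fprime}, it suffices to bound $\sup|F|$. We have $|F-\bar F|\le K$ on $I_{-2}$, and $F$ varies by at most $2K$ on $[-2,0]$. Also $\bar F\ge-C$ by \eqref{EF}. So we only need an upper bound for $\bar F$ on $I_{-2}$.

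\subsection{The estimate for the KdV-B equation}
By \eqref{EF}, \eqref{defM} and \eqref{Mbound}, on $I_{-2}$ we have
\[
\bar F\le4\bar E+C\lesssim M\lesssim1+K^{4/3}.
\]
This proves \eqref{mass} for $\nu=1$.

\subsection{The estimate for the KdV equation}\label{kdv}
Let $\nu=0$. We show that each doubling of $\bar F$ uses a fixed amount of $\|\bar F'\|_{-1}^2$.

Let $\mu\ge\mu_0=\Lambda(1+K)$, with $\Lambda=\Lambda(T)$ large, and assume that $\sup_{I_{-1}}\bar F>2\mu$. Since $\bar F$ tends to $0$ at $-\infty$, there is a first point $b<-1$ where $\bar F=2\mu$. Let $a$ be the last point before $b$ where $\bar F=\mu$. Thus
\[
\mu<\bar F<2\mu\quad\text{on }(a,b).
\]
By Lemma \ref{flux}, \eqref{M} holds with $M=C\mu$. Proposition \ref{apriori} with $\kappa=C_0M$ provides $v$ on $I_{b-1}$, and $\|v(t)\|_{b-1}^2\lesssim\mu$ by \eqref{riccati}.

For $y<b-2$, take $\phi(x)=\int_x^\infty\eta(x'-y)\,dx'$ in \eqref{energy}. This gives
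\[
\iint\eta(x-y)\big(3v_x^2+3v^4+8\kappa v^3\big)=\sigma\Big[\int\phi v^2\,dx\Big]_0^T+\iint\eta''(x-y)v^2 .
\]
The bracket has modulus at most $4K^2\kappa^{-2}\lesssim1$, by \eqref{compare}. Moreover,
\[
3v^4+8\kappa v^3\ge v^4-8\kappa^2v^2,\qquad q^2\le3(v_x^2+4\kappa^2v^2+v^4).
\]
It follows that
\[
\bar E(y)\lesssim1+\mu^2\iint_{(y-1,y+1)}v^2 ,\qquad y<b-2 .
\]

On $(a,b)$ we have $\bar E\ge\mu/8$ by \eqref{EF}, so the constant term is absorbed when $\Lambda$ is large. If $a<b-2$, integration over $(a,b-2)$ gives $\mu(b-a-2)\lesssim\mu^3$. In all cases $b-a\lesssim\mu^2$, and hence
\[
\int_a^b(\bar F')^2\,dx\ge\frac{\mu^2}{b-a}\ge c_T>0 .
\]

The intervals $(a,b)$ associated with $\mu=2^j\mu_0$, $j\ge0$, are pairwise disjoint. Since $\|\bar F'\|_{-1}\le K$, there are at most $K^2/c_T$ of them. Thus
\[
\sup_{I_{-1}}\bar F\le2^{1+K^2/c_T}\mu_0 ,
\]
which proves \eqref{mass} for $\nu=0$.

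\subsection{End of the proof of Theorem \ref{C}}
Let $(u_0,u_T)$ be a limit in $L^2\times L^2$ of pairs of end states of trajectories of duration at most $T$. These pairs are bounded, so \eqref{mass} holds for them with a common constant. Passing to the limit for fixed $a$ and $b$, we see that $u_T-u_0$ has a bounded primitive.

The functions with a bounded primitive form a linear subspace $\mathcal B$ of $L^2(\R^-)$. It does not contain $(1+|x|)^{-1}$, so it has empty interior. The closures of both sets in the theorem lie in $f+\mathcal B$. Hence both sets are nowhere dense. \qed

\begin{remark}
Theorem \ref{B} restricts the closure of the reachable set of \eqref{left} much further. By weak compactness, every limit of states reached from $u_0=0$ at time $T$ by trajectories has a primitive in $e^{-\beta|x|}L^2$, for each $0<\beta<\frac13$. For example, the target $\varepsilon e^{x/4}$ cannot be approximated, for any $\varepsilon\ne0$ and any fixed $T$.
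\end{remark}

\begin{remark}\label{linear}
Estimate \eqref{universal} is false for the linear equation. There, $u(T)-u(0)$ is the derivative of $m'-\sigma m''$, where $m=\int_0^Tu\,dt$. If \eqref{universal} held, convolution with $\eta$ would bound this primitive in terms of the end states. The argument above would then make the reachable set nowhere dense, contrary to \cite[Proposition 1]{Ro}.

That proposition has no nonlinear analogue on the line either. Indeed, a bounded energy solution on $\R$ whose force is supported in $\{x\ge0\}$ restricts to a trajectory on $\R^-$.
\end{remark}

\begin{remark}\label{drift}
For $\nu=0$, Theorem \ref{C} remains true if a transport term $c\,u_x$ is added to \eqref{eq}, with constants depending on $c$. This adds $-\sigma cm$ to $F$, $cv_x$ to the left side of \eqref{v}, and $c\int\phi_xv^2$ to the right side of \eqref{energy}. The new terms in $F$ and in \eqref{energy} obey the bounds already used in Section \ref{s3} and Subsection \ref{kdv}.

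Theorems 1.1 and 1.2 of \cite{CG} state local controllability for this equation towards targets that are small in $L^2$ and reachable for the linearized equation. Theorem \ref{C} shows that, whenever the latter targets are dense, smallness in $L^2$ alone cannot suffice for such a statement.
\end{remark}

\appendix

\section{Proof of the lemma on the Miura--Gardner transformation}\label{app}

We prove Lemma \ref{miura}. The constants in the first two steps are absolute.

\emph{Step 1. Existence.} For $v\in H^1(I_b)$, the equation in \eqref{riccati} is equivalent to
\[
v=k_{2\kappa}*(q-v^2).
\]
We have $\|k_{2\kappa}*q\|_b\le\sqrt\kappa/32$ and
\[
\|k_{2\kappa}*(v_1v_2)\|_y\le\frac{\|v_1\|_y\|v_2\|_y}{2\sqrt\kappa},\qquad y\le b .
\]
So the right side of the fixed point equation is a contraction of the ball $\|v\|_b\le\sqrt\kappa/16$. The fixed point is a bounded function, and hence belongs to $H^1(I_b)$. The last display also gives the first bound in \eqref{compare}.

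\emph{Step 2. Estimates.} By \eqref{ode} with $a=v$, we have $|v|\le2k_\kappa*|q|$. This gives the second bound in \eqref{compare}.

Let $\omega(x)=e^{(x-y)/2}$. Since $\kappa\ge1$, we have $\omega|v|\le2k_{\kappa/2}*(\omega|q|)$. Therefore
\[
\kappa\|\omega v\|_y+\sqrt\kappa\,\|\omega v\|_{L^\infty(I_y)}\lesssim\|\omega q\|_y,
\]
and
\[
\|\omega v^2\|_y\le\|v\|_y\|\omega v\|_{L^\infty(I_y)}\lesssim\|\omega q\|_y .
\]
The equation in \eqref{riccati} now bounds $\|\omega v_x\|_y$, and \eqref{local} follows.

If $v_1,v_2$ correspond to $q_1,q_2$, then $(\partial_x+2\kappa+v_1+v_2)(v_1-v_2)=q_1-q_2$. The same argument with $\omega=1$ gives
\begin{equation}\label{lip}
\|v_1-v_2\|_{H^1(I_b)}\lesssim\|q_1-q_2\|_b .
\end{equation}
Taking $q_2=0$, we see that $v(t)$ is bounded in $H^1(I_b)$.

\emph{Step 3. The equation.} Let $\theta_\varepsilon\ge0$ be a mollifier supported in $(0,\varepsilon)$, and put $q^\varepsilon=\theta_\varepsilon*q$. Then $\|k_{2\kappa}*q^\varepsilon\|_b\le\|k_{2\kappa}*q\|_b$, so Step 1 defines $v^\varepsilon$. The function $q^\varepsilon$ is Lipschitz from $[0,T]$ to every $H^j(I_b)$, and it solves \eqref{q} with right side $\partial_xR^\varepsilon$, where
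\[
R^\varepsilon=3\sigma\big(\theta_\varepsilon*q^2-(q^\varepsilon)^2\big).
\]
By \eqref{lip} and \eqref{riccati}, $v^\varepsilon$ is Lipschitz with values in $H^1(I_b)$ and bounded in every $H^j(I_b)$.

For smooth $q$ and $v$ related by \eqref{riccati}, and $L=\partial_x+2\kappa+2v$, differentiation gives
\begin{gather*}
q_t=Lv_t,\qquad q_{xx}=Lv_{xx}+2v_x^2,\qquad q_{xxx}=Lv_{xxx}+6v_xv_{xx},\\
qq_x=L\big((2\kappa v+v^2)v_x\big)+v_xv_{xx}.
\end{gather*}
We apply these identities to $q^\varepsilon,v^\varepsilon$ and invert $L_\varepsilon=\partial_x+2\kappa+2v^\varepsilon$. The result is
\begin{multline*}
v^\varepsilon_t+\sigma v^\varepsilon_{xxx}-\nu v^\varepsilon_{xx}-\sigma\big(2(v^\varepsilon)^3+6\kappa(v^\varepsilon)^2\big)_x\\
=2\nu z^\varepsilon+R^\varepsilon-2L_\varepsilon^{-1}\big((\kappa+v^\varepsilon)R^\varepsilon\big),
\end{multline*}
where $z^\varepsilon=L_\varepsilon^{-1}\big((v_x^\varepsilon)^2\big)$.

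For every $t$, we have $R^\varepsilon\to0$ in $L^1(I_b)$ and, by \eqref{lip}, $v^\varepsilon\to v$ in $H^1(I_b)$. Both families are bounded in these spaces uniformly in $t$ and $\varepsilon$. Also
\[
L_\varepsilon(z^\varepsilon-z)=(v^\varepsilon_x)^2-v_x^2-2(v^\varepsilon-v)z .
\]
By \eqref{ode}, the right side of the equation for $v^\varepsilon$ therefore tends to $2\nu z$ in $L^1(I_b)$ for every $t$, with a uniform bound.

We test the equation against a function in $C_0^\infty(I_b)$, integrate between two arbitrary times, and use dominated convergence. This gives \eqref{v} and the continuity of $v$ with values in $\mathcal D'(I_b)$. Since $v$ is bounded in $H^1(I_b)$, it is weakly continuous in that space. \qed

\end{document}
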